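# The Price of Stragglers: An Optimal Hybrid Federated Learning Algorithm with Taylor-Compensated Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), a server can keep using a slow device by correcting its outdated gradients with a Taylor expansion. Li et al. (2021) built Hybrid Federated Learning (HFL) on this idea. For strongly convex objectives they stated the rate $O(1/T+\tau^2/T^2)$, where $\tau$ is the largest delay. This paper determines what such compensation can achieve when every device has its own data and its own delay. We present Accelerated HFL (A-HFL), which forecasts where each device should be queried and reserves proximal weight to absorb the Taylor errors that arrive later. For convex objectives, A-HFL is minimax optimal up to an absolute constant, for every profile of delays, noise levels and curvature errors. For strongly convex objectives with exact Hessians, the rounds attributable to the delays fall from order $\tau/\sqrt\epsilon$ to $\tau\log\log(1/\epsilon)$ plus a term independent of $\epsilon$. That term is proportional to the $7/2$-power mean of the delays, and no randomized algorithm can improve it.

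## 1 Introduction

FL fits one model to data held by many devices. Some devices, called stragglers, answer much later than the others. Waiting for them slows every update, and dropping them changes the objective when the data are heterogeneous.

Li et al. [1] proposed a third option, following the delay compensation of Zheng et al. [2]. The server uses a curvature matrix to carry an old gradient forward to the current model. Assuming that the Taylor remainder is at most $L_2/2$ times the squared displacement, their Theorem 1 states, for a $\mu$-convex and $L$-smooth objective,

$$
\mathbb EF(w_t)-F(w^\star)\le \frac{L_2L^3\tau^2G^2\sigma^2}{\mu^6(t+\tau)^2B_2}+\frac{L^3G^2}{2(t+\tau)\mu^4B_2}.
$$

Here $G$ and $\sigma$ are their gradient bounds, and $B_2$ is a heterogeneity constant. The delay term corresponds to order $\tau/\sqrt\epsilon$ rounds for accuracy $\epsilon$.

A better bound follows from second-order methods without delays [8–14]. The server can wait for all devices and run an optimal accelerated Newton method. This multiplies the number of Newton steps by the largest delay, even when almost all devices are fast. To our knowledge, the optimal dependence on unequal delays has not been determined, even without noise.

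We determine that dependence. Let $p_i$ and $\tau_i$ be the weight and delay of device $i$. Our contributions are the following.

- We give an accelerated algorithm for delayed stochastic gradients and delayed inexact Hessians. It needs neither bounded gradients nor similarity between devices.
- With exact Hessians and a common constant $L_2$, the Newton complexity is multiplied by $(\sum_ip_i\tau_i^{7/2})^{2/7}$ in place of $\max_i\tau_i$. No factor depending on the number of devices or of distinct delays is lost.
- We prove lower bounds for all randomized algorithms. They match for every parameter choice in the convex case. In the strongly convex case they match under one condition on a slowest device, and otherwise up to an additive $\tau\log\log(1/\epsilon)$ term.

**Paper organization.** Section 2 sets up the problem, Section 3 presents the algorithm, and Section 4 states the guarantees. The supplementary material reviews earlier work in Section A and gives all proofs in Section B.

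## 2 Background

### 2.1 FL Objective

A server and $N$ devices solve

$$
\min_{w\in\mathbb R^d}\ F(w)=\sum_{i=1}^Nf_i(w),\qquad f_i=p_iF_i,\qquad p_i>0,\quad \sum_ip_i=1. \tag{1}
$$

In every round the server may send each device one point $y$. At most $\tau_i$ rounds later, device $i$ returns a stochastic gradient of $f_i$ at $y$ and a matrix $H_i(y)$. The integers $\tau_i\ge1$ are known. Since the server can hold early replies, we take the delays to be exactly $\tau_i$.

This is the usual delayed-feedback model [3, 4]. It also underlies update rule (4) and the proof of Theorem 1 in [1], where each round uses one delayed update from every device. We count rounds and do not charge for computation at the server.

*Table 1: Notation. The constants are defined formally in Section 4.1.*

| Symbol | Meaning |
|---|---|
| $R,\ \mu$ | bound on the initial distance, growth constant |
| $\sigma_i^2$ | gradient variance of $F_i$ |
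| $\delta_i,\ M_i$ | linear and quadratic coefficients of the Taylor error of $F_i$ |
| $\tau$ | $\max_i\tau_i$ |
| $c,\ C$ | positive absolute constants, which may change between occurrences |

Our bounds use the aggregates

$$
\sigma^2=\sum_ip_i^2\sigma_i^2,\qquad \mathcal D=\sum_ip_i\delta_i\tau_i^2,\qquad \mathcal M=\sum_ip_iM_i\tau_i^{7/2}. \tag{2}
$$

### 2.2 Design Motivation

Monteiro–Svaiter acceleration [8] matches the step size to the length of the step, and then corrects the Taylor error with a new gradient. Delays obstruct both operations. A straggler must be queried before the step size is known, and its correction arrives after the model has moved on. Moreover, the server cannot tell in advance which device will cause the largest error. We therefore let all devices draw on one reserve of proximal weight, allocated according to the error bounds observed during the run.

## 3 Accelerated Hybrid Federated Learning

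### 3.1 Outline

A-HFL takes a compact convex set $X$, a point $z_0\in X$, a cap $\bar a>0$ and a number of steps $n$. Step $t$ produces a point $z_t\in X$ and a weight $a_t\in[0,\bar a]$. With $A_t=\sum_{s=1}^ta_s$, the output is $\bar z=A_n^{-1}\sum_{t=1}^na_tz_t$.

For $t\le0$, the variables below are initialized as $z_t=v_{i,t}=z_0$ and $a_t=B_{i,t}=m_{i,t}=0$.

### 3.2 Delayed Newton Step with Reserved Weight

**Forecast.** Put $\beta_i=1/(2\tau_i)$, $\kappa=512$ and $h_{i,t}=\min\{1,\kappa\tau_i/t\}$. For each device the server maintains an average $v_{i,t}$ by

$$
\begin{aligned}
B_{i,t}&=(1-\beta_i)B_{i,t-1}+\beta_iB_{i,t-\tau_i}+a_t,\\
B_{i,t}v_{i,t}&=(1-\beta_i)B_{i,t-1}v_{i,t-1}+\beta_iB_{i,t-\tau_i}v_{i,t-\tau_i}+a_tz_t.
\end{aligned}\tag{3}
$$

The forecast point and the realized point are

$$
y_{i,t}=(1-h_{i,t})v_{i,t-\tau_i}+h_{i,t}z_{t-\tau_i},\qquad c_{i,t}=(1-h_{i,t})v_{i,t-\tau_i}+h_{i,t}z_t. \tag{4}
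$$

The forecast $y_{i,t}$ is available at step $t-\tau_i$.

**Late correction.** The server requests three independent stochastic gradients $g_{i,t},g'_{i,t},g''_{i,t}$ at $y_{i,t}$, and one stochastic gradient $g^c_{i,t}$ at $c_{i,t}$. It forms

$$
\begin{aligned}
\hat e_{i,t}&=g^c_{i,t}-g''_{i,t}-H_i(y_{i,t})(c_{i,t}-y_{i,t}),\\
\Delta_t&=a_{t-1}\sum_i(g'_{i,t-1}-g_{i,t-1})+\sum_ia_{t-\tau_i}\hat e_{i,t-\tau_i}.
\end{aligned}\tag{5}
$$

Terms with a nonpositive time index are zero. The first sum in $\Delta_t$ replaces the samples that influenced $a_{t-1}$ by fresh ones. The second corrects past Taylor errors.

**Proximal weights.** With $0/0=0$, let

$$
\omega_i=\frac{p_i\delta_i\tau_i^2}{\mathcal D}+\frac{p_iM_i\tau_i^{7/2}}{\mathcal M},
$$

so that $\sum_i\omega_i\le2$. Step $t$ reserves an additional weight $m_{i,t}$ until the correction from device $i$ arrives. Put $\tau_0=1$ and

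$$
\Pi_t=\sum_{i=1}^N\sum_{s=t-\tau_i+1}^tm_{i,s},\qquad \ell_{0,t}=10-\Pi_t,\qquad \ell_{i,t}=\frac{\omega_i}{\tau_i}+m_{i,t}. \tag{6}
$$

The point $z_t$ minimizes over $X$ the strongly convex quadratic

$$
a_t\sum_{i=1}^N\Big[\langle g_{i,t},z\rangle+\frac{h_{i,t}}2\big\langle H_i(y_{i,t})(z-z_{t-\tau_i}),z-z_{t-\tau_i}\big\rangle\Big]+\langle\Delta_t,z\rangle+\frac12\sum_{j=0}^N\ell_{j,t-\tau_j}\|z-z_{t-\tau_j}\|^2. \tag{7}
$$

**Adaptive step size.** Let $Q_t=\sum_{i=1}^N(\omega_i/\tau_i)\|z_t-z_{t-\tau_i}\|^2$. If $\Pi_{t-1}>8$, step $t$ is *idle* and $a_t=0$. Otherwise $a_t$ is the smallest solution of

$$
\frac1{a_t}=\max\Big\{\frac1{\bar a},\ \frac t{64A_{t-1}},\ 2\Lambda_t\Big\},\qquad \Lambda_t=\frac{\kappa\mathcal D}t+\frac{\kappa^2\mathcal M\sqrt{Q_t}}{t^2}, \tag{8}
$$

where the middle entry is omitted for $t=1$. The minimizer of (7) is continuous in $a_t$. Hence the reciprocal of the right side maps $[0,\bar a]$ continuously into $(0,\bar a]$, and a solution exists. Finding it needs no communication.

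Finally, set

$$
E_{i,t}=p_i\Big(\delta_i\|c_{i,t}-y_{i,t}\|+\frac{M_i}2\|c_{i,t}-y_{i,t}\|^2\Big),\qquad S_t=\sum_i\sqrt{\tau_i}E_{i,t},\qquad m_{i,t}=\frac{E_{i,t}}{\sqrt{\tau_i}S_t}, \tag{9}
$$

except that $m_{i,t}=0$ if the step is idle or $S_t=0$.

### 3.3 Algorithm Description

> **Algorithm 1: A-HFL, server side**
>
> For $t=1-\tau,\dots,n$:
> 1. If $t\ge1$, compute $(a_t,z_t)$ from (7)–(8), and update (3), (4), (9) and (6).
> 2. For each $i$ with $1\le t+\tau_i\le n$, request three samples at $y_{i,t+\tau_i}$.
> 3. If $t\ge1$, request one sample at $c_{i,t}$ from each device $i$.
>
> Return $\bar z$.

Each step takes four rounds. Its requests to device $i$ are answered within $3+\tau_i\le4\tau_i$ rounds, in time for step $t+\tau_i$. The whole run takes at most $4(n+\tau)$ rounds.

For strongly convex problems we restart Algorithm 1 on shrinking balls. A device too slow for the current phase is represented by its most recent Taylor models. Section B.3 gives the schedule.

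## 4 Convergence Analysis

### 4.1 Assumptions

The server knows all the constants below.

**Assumption 1 (Convexity).** Each $F_i$ is convex and differentiable, and $F$ has a minimizer $w^\star$ with $\|w_0-w^\star\|\le R$.

**Assumption 2 (Bounded variance).** Each request is answered with fresh independent randomness. The returned gradient of $f_i$ is unbiased and has variance at most $p_i^2\sigma_i^2$.

**Assumption 3 (Taylor error).** The matrix $H_i(y)$ is symmetric positive semidefinite, and for all $x,y$,

$$
\|\nabla f_i(x)-\nabla f_i(y)-H_i(y)(x-y)\|\le p_i\Big(\delta_i\|x-y\|+\frac{M_i}2\|x-y\|^2\Big).
$$

The Taylor condition of [1] is the case $\delta_i=0$, $M_i=L_2$. A positive $\delta_i$ allows approximate Hessians. A device with $L$-smooth $F_i$ that sends only gradients has $H_i=0$, $\delta_i=L$ and $M_i=0$.

**Assumption 4 (Quadratic growth).** For some $\mu>0$ and all $w$, we have $F(w)-F(w^\star)\ge\frac\mu2\|w-w^\star\|^2$. This holds whenever $F$ is $\mu$-strongly convex.

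**Definition 1 (Linear time scale).** If all $\delta_i$ vanish, let $T_\delta=0$. Otherwise let $T_\delta>0$ solve

$$
\sum_ip_i\delta_i\big(e^{\tau_i/T_\delta}-1\big)^2=\mu.
$$

Since $e^x-1\ge x$, and $e^x-1\le2x$ on $[0,1]$, we have $\sqrt{\mathcal D/\mu}\le T_\delta\le\max\{\tau,2\sqrt{\mathcal D/\mu}\}$.

### 4.2 Optimization Analysis

The lower bounds below concern arbitrary randomized algorithms, with no restriction on the dimension or on the query points.

**Theorem 1 (Strongly convex A-HFL convergence).** Let Assumptions 1–4 hold, let $0<\epsilon\le c\mu R^2$, and put

$$
T_\epsilon=\frac{\sigma^2}{\mu\epsilon}+T_\delta\log\frac{\mu R^2}\epsilon+\Big(\frac{\mathcal MR}\mu\Big)^{2/7}+\tau\log\log\frac{\mu R^2}\epsilon.
$$

(a) Restarted A-HFL returns $w$ with $\mathbb EF(w)-F(w^\star)\le\epsilon$ within $CT_\epsilon$ rounds.

(b) If some device of delay $\tau$ has $p_iM_iR\ge\mu$, every algorithm with this guarantee needs $cT_\epsilon$ rounds. Without that condition, the same lower bound holds with the last term of $T_\epsilon$ replaced by $\tau$.

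**Corollary 1 (Hybrid network).** In Theorem 1, let the normal devices have delay one and total weight $\Psi_1$, and let them send only gradients of $L$-smooth functions. Let the stragglers $i\in\mathcal S_2$ have $\delta_i=0$ and $M_i=L_2$. Then the number of rounds is

$$
O\Bigg(\frac{\sigma^2}{\mu\epsilon}+\Big(1+\sqrt{\frac{\Psi_1L}\mu}\Big)\log\frac{\mu R^2}\epsilon+\Big(\frac{L_2R}\mu\sum_{i\in\mathcal S_2}p_i\tau_i^{7/2}\Big)^{2/7}+\tau\log\log\frac{\mu R^2}\epsilon\Bigg).
$$

Indeed, here $T_\delta=1/\log(1+\sqrt{\mu/(\Psi_1L)})\le1+\sqrt{\Psi_1L/\mu}$.

**Theorem 2 (Convex A-HFL convergence).** Under Assumptions 1–3, after $T\ge16\tau$ rounds A-HFL attains

$$
\mathbb EF(w)-F(w^\star)\le C\Big(\frac{\sigma R}{\sqrt T}+\frac{\mathcal DR^2}{T^2}+\frac{\mathcal MR^3}{T^{7/2}}\Big).
$$

For every choice of parameters and every $T\ge\tau$, the worst-case expected error of any algorithm is at least $c$ times the expression in parentheses.

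**Corollary 2 (Exact Hessians).** If $\delta_i=0$ and $M_i=L_2$ for all $i$, the minimax number of rounds under Assumptions 1–3 is

$$
\Theta\Big(\tau+\bar\tau\Big(\frac{L_2R^3}\epsilon\Big)^{2/7}+\frac{\sigma^2R^2}{\epsilon^2}\Big),\qquad \bar\tau=\Big(\sum_ip_i\tau_i^{7/2}\Big)^{2/7}.
$$

**Discussion.** Under the Taylor condition of [1], Theorem 1 gives

$$
O\Big(\frac{\sigma^2}{\mu\epsilon}+\bar\tau\Big(\frac{L_2R}\mu\Big)^{2/7}+\tau\log\log\frac{\mu R^2}{\epsilon}\Big)
$$

rounds. The delay no longer multiplies any power of $1/\epsilon$, and the statistical term is optimal.

An optimal method that waits for all devices has $\tau$ in place of $\bar\tau$. The ratio of the two is unbounded. For example, $p_i=1/N$ and $\tau_i=\lceil(N/i)^{1/4}\rceil$ give $\bar\tau=O(1)$ and $\tau\ge N^{1/4}$.

We assume that each $F_i$ is convex, whereas [1] places its convexity hypothesis on $F$. If only $F$ is convex, the server can send the same point to all devices and add the replies. This simulates one device of delay $\tau$, so our upper bounds remain valid with every $\tau_i$ replaced by $\tau$.

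## 5 Conclusion

With Taylor compensation, delays enter the optimal convex rate through two weighted moments: the second for the error of the curvature matrix, and the $7/2$-th for the variation of the Hessian. Under strong convexity and exact Hessians, the largest delay costs only a doubly logarithmic additive term.

Our results assume known parameters and allow several requests to be in transit to a device. We do not determine the optimal rate for devices that accept only one request at a time. We also do not address the non-convex theorem of [1].

# Supplementary Material

## A Related Work

**Delayed gradients.** Agarwal and Duchi [3] showed that delays are asymptotically negligible for smooth stochastic problems. Arjevani, Shamir and Srebro [4] proved that gradient-span methods with a common delay need order $\tau\sqrt{L/\mu}\log(1/\epsilon)$ rounds. Attia, Gaash and Koren [5] obtain accelerated rates in terms of delay quantiles when all workers share one objective. Stale gradients with heterogeneous data are analyzed in [17, 18]. The heterogeneous time complexities of [6, 7] concern first-order methods in a different computation model, and the slowest worker multiplies their optimization term. Curvature is used to refresh old gradients in [1, 2, 19].

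**Second-order methods.** The exponent $7/2$ is due to Monteiro and Svaiter [8]. Arjevani, Shamir and Shiff [9] proved deterministic lower bounds, including the terms $(L_2R/\mu)^{2/7}$ and $\log\log(1/\epsilon)$. The logarithmic overhead in the upper bound was removed in [10, 11]. Inexact Hessians and stochastic gradients are treated in [12–14], and randomized lower bounds in [23, 24]. These works have no delays, and we claim no novelty for the convex rate with equal delays. The tensor sliding method of [15] separates the oracle counts of two summands up to logarithms, with exact and immediately available derivatives.

**Techniques taken from earlier work.** The implicit step size and the extragradient correction come from [8]. Extrapolating farther than the accepted step is related to momentum damping [10], and querying at running averages to [20]. The fixed mixture of proximal terms centered at past iterates is due to Zhang and Jaillet [16], whose first-order bounds involve weighted averages of update periods and their squares. Selecting among independent runs goes back to [21]. Our lower bound uses chain functions as in [9], with flat regions and random rotations as in [22]. The ingredients specific to this paper are the shared reserve (6), (9), and hard chains at different resolutions built around one minimizer.

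## B Convergence Analysis of A-HFL

Throughout this section we absorb the weights and write $\delta_i,M_i,\sigma_i$ for $p_i\delta_i,p_iM_i,p_i\sigma_i$. Sums over $i$ run from $1$ to $N$.

### B.1 One Run of Algorithm 1

Let $X$ have diameter at most $D$, and let $u$ minimize $F$ on $X$. Put $\rho=\|z_0-u\|$ and $\nu^2=n\bar a^2\sigma^2$.

**Proposition 1.** There is a random variable $Z$ with $\mathbb EZ=0$ and $\mathbb EZ^2\le21D^2\nu^2$ such that $\mathcal E=6\rho^2+4\nu^2+Z$ is nonnegative and

$$
F(\bar z)-F(u)\le C\mathcal E\Big(\frac1{\bar an}+\frac{\mathcal D}{n^2}+\frac{\mathcal M\sqrt{\mathcal E}}{n^{7/2}}\Big). \tag{10}
$$

If $\nu\le D$, then

$$
\mathbb EF(\bar z)-F(u)\le C(\rho^2+\nu^2)\Big(\frac1{\bar an}+\frac{\mathcal D}{n^2}+\frac{\mathcal MD}{n^{7/2}}\Big). \tag{11}
$$

The proof uses four lemmas.

**Lemma 1 (Averaging).** We have $A_n(F(\bar z)-F(u))\le\Gamma$, where

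$$
\Gamma=\sum_{t=1}^na_t\sum_i\langle\nabla f_i(c_{i,t}),z_t-u\rangle.
$$

*Proof.* Fix $i$, and drop this index except in $\tau_i$. Step 1 is not idle, so $A_t,B_t>0$ for $t\ge1$. For a sequence $V$ vanishing at $t\le0$, write

$$
[V]_t=V_t+\beta\sum_{s=t-\tau_i+1}^{t-1}V_s.
$$

Then $[V]_t-[V]_{t-1}=V_t-(1-\beta)V_{t-1}-\beta V_{t-\tau_i}$. By (3), $[B]_t=A_t$ and $[Bv]_n=A_n\bar z$. In particular $B_t\le A_t$, and therefore $B_t\ge A_t-\beta\tau_iA_t=A_t/2$.

Fix $t$, and write $h=h_t$ and $v=v_{t-\tau_i}$. We claim that

$$
a_t(1-h)/h\le\beta B_{t-\tau_i}. \tag{12}
$$

This is trivial if $h=1$. Otherwise $t>512\tau_i$. By (8), $A_s\le(1+64/s)A_{s-1}$ for $s\ge2$, so $A_{t-1}\le e^{64/511}A_{t-\tau_i}\le2A_{t-\tau_i}$. Hence

$$
a_t\le\frac{128A_{t-\tau_i}}t=\frac{hA_{t-\tau_i}}{4\tau_i}\le h\beta B_{t-\tau_i},
$$

which proves (12).

By (3) and (4),

$$
B_tv_t=(1-\beta)B_{t-1}v_{t-1}+\Big(\beta B_{t-\tau_i}-a_t\frac{1-h}h\Big)v+\frac{a_t}hc_t.
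$$

The coefficients are nonnegative and sum to $B_t$. For $V_t=B_t(f(v_t)-f(u))$, convexity gives

$$
[V]_t-[V]_{t-1}\le a_t\Big(\frac{1-h}h\big(f(c_t)-f(v)\big)+f(c_t)-f(u)\Big)\le a_t\langle\nabla f(c_t),z_t-u\rangle.
$$

The last step uses $c_t+\frac{1-h}h(c_t-v)=z_t$. Jensen's inequality gives $[V]_n\ge A_n(f(\bar z)-f(u))$. Now sum over $t$ and $i$. ∎

**Lemma 2 (Reserve).** For all $t$, we have $\ell_{0,t}\ge1$ and $a_t^2S_t^2\le Q_t/4$. At most $k/8$ of the steps $1,\dots,k$ are idle.

*Proof.* By (9), $\sum_i\tau_im_{i,t}\le1$. Thus $\Pi_t$ increases by at most one per step, and does not increase in an idle step. So $\Pi_t\le9$. Each $m_{i,s}$ occurs in $\tau_i$ of the sums $\Pi_t$, whence $\sum_{t=1}^k\Pi_{t-1}\le k$. This bounds the number of idle steps.

Put $d_i=\|z_t-z_{t-\tau_i}\|/\sqrt{\tau_i}$. Then $Q_t=\sum_i\omega_id_i^2$ and $\|c_{i,t}-y_{i,t}\|\le\kappa\tau_i^{3/2}d_i/t$. By Cauchy–Schwarz and the definition of $\omega_i$,

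$$
S_t\le\frac\kappa t\sum_i\delta_i\tau_i^2d_i+\frac{\kappa^2}{2t^2}\sum_iM_i\tau_i^{7/2}d_i^2\le\frac{\kappa\mathcal D}t\sqrt{Q_t}+\frac{\kappa^2\mathcal M}{2t^2}Q_t\le\Lambda_t\sqrt{Q_t}.
$$

Finally, $a_t\Lambda_t\le1/2$ by (8). ∎

**Lemma 3 (Energy).** There is $Z$ with $\mathbb EZ=0$ and $\mathbb EZ^2\le21D^2\nu^2$ such that

$$
\Gamma+\frac38\sum_{t=1}^nQ_t\le6\rho^2+4\nu^2+Z.
$$

*Proof.* For the analysis only, continue (7) until $n'=n+\tau$, with $a_t=m_{i,t}=0$ for $t>n$. Every correction is then applied.

*Step 1: telescoping.* Let $G_t=\sum_i[g_{i,t}+H_i(y_{i,t})(c_{i,t}-y_{i,t})]$ for $t\le n$, and $G_t=0$ afterwards. Optimality in (7) gives

$$
\langle a_tG_t+\Delta_t,z_t-u\rangle\le\frac12\sum_{j=0}^N\ell_{j,t-\tau_j}\big(\|z_{t-\tau_j}-u\|^2-\|z_t-u\|^2-\|z_t-z_{t-\tau_j}\|^2\big).
$$

By (6), $\sum_j\ell_{j,t-\tau_j}=\sum_j\ell_{j,t}$. After summing over $t$, each $\|z_t-u\|^2$ with $t\ge1$ therefore has a nonpositive coefficient. The weights with nonpositive time index total $10+\sum_i\omega_i\le12$. Using $\ell_{0,t}\ge1$, we obtain

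$$
\begin{aligned}
\sum_{t=1}^{n'}\langle a_tG_t+\Delta_t,z_t-u\rangle\le{}&6\rho^2-\frac12\sum_{t=1}^{n'}\|z_t-z_{t-1}\|^2\\
&-\frac12\sum_{t=1}^n\Big(Q_t+\sum_im_{i,t}\|z_{t+\tau_i}-z_t\|^2\Big).
\end{aligned}\tag{13}
$$

*Step 2: separating the errors.* Define

$$
e_{i,t}=\nabla f_i(c_{i,t})-\nabla f_i(y_{i,t})-H_i(y_{i,t})(c_{i,t}-y_{i,t}),\qquad \xi_t=\sum_i\big(g_{i,t}-\nabla f_i(y_{i,t})\big).
$$

Define $\xi'_t$ in the same way from $g'_{i,t}$, set $\xi_t=0$ for $t>n$, and put

$$
\phi_t=a_{t-1}\xi'_{t-1}+\sum_ia_{t-\tau_i}(\hat e_{i,t-\tau_i}-e_{i,t-\tau_i}).
$$

Then $\sum_i\nabla f_i(c_{i,t})=G_t-\xi_t+\sum_ie_{i,t}$ and $\Delta_t=\phi_t-a_{t-1}\xi_{t-1}+\sum_ia_{t-\tau_i}e_{i,t-\tau_i}$. Hence $\Gamma$ equals the left side of (13) plus

$$
\sum_{t=1}^n\sum_ia_t\langle e_{i,t},z_t-z_{t+\tau_i}\rangle+\sum_{t=1}^na_t\langle\xi_t,z_{t+1}-z_t\rangle-\sum_{t=1}^{n'}\langle\phi_t,z_t-u\rangle. \tag{14}
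$$

*Step 3: Taylor errors.* Assumption 3 gives $\|e_{i,t}\|\le E_{i,t}$. If $m_{i,t}=0$, then $a_te_{i,t}=0$. Young's inequality and Lemma 2 give

$$
\sum_i\Big(a_t\langle e_{i,t},z_t-z_{t+\tau_i}\rangle-\frac{m_{i,t}}2\|z_{t+\tau_i}-z_t\|^2\Big)\le\sum_{i:\,m_{i,t}>0}\frac{a_t^2E_{i,t}^2}{2m_{i,t}}=\frac{a_t^2S_t^2}2\le\frac{Q_t}8.
$$

*Step 4: noise.* Let $\chi(s)=\min\{s^2,Ds\}$. If $\|x\|\le D$, then $\langle v,x\rangle-\|x\|^2/4\le\chi(\|v\|)$. In the last sum of (14), split $z_t-u=(z_t-z_{t-1})+(z_{t-1}-u)$. With $Y_t=\chi(\bar a\|\xi_t\|)+\chi(\|\phi_t\|)$, we get

$$
\Gamma+\frac38\sum_{t=1}^nQ_t\le6\rho^2+\sum_{t=1}^{n'}\big(Y_t-\langle\phi_t,z_{t-1}-u\rangle\big).
$$

Let $\mathcal F_t$ be generated by the random seeds of the samples appearing in (5) and (7) through step $t$. Write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$. The variables $a_t,z_t,Y_t$ are $\mathcal F_t$-measurable. Every sample first used at step $t$ is taken at an $\mathcal F_{t-1}$-measurable point with an independent seed. Therefore

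$$
\mathbb E_{t-1}\phi_t=0,\qquad \mathbb E_{t-1}\|\xi_t\|^2\le\sigma^2,\qquad \mathbb E_{t-1}\|\phi_t\|^2\le a_{t-1}^2\sigma^2+2\sum_ia_{t-\tau_i}^2\sigma_i^2.
$$

It follows that $\sum_t\mathbb E_{t-1}\|\phi_t\|^2\le3\nu^2$ and $\sum_t\mathbb E_{t-1}Y_t\le4\nu^2$. Since $\chi(s)\le Ds$, also $\sum_t\mathbb EY_t^2\le8D^2\nu^2$. Take

$$
Z=\sum_{t=1}^{n'}(Y_t-\mathbb E_{t-1}Y_t)-\sum_{t=1}^{n'}\langle\phi_t,z_{t-1}-u\rangle.
$$

Both sums have martingale-difference terms. Thus $\mathbb EZ=0$ and $\mathbb EZ^2\le(\sqrt8+\sqrt3)^2D^2\nu^2\le21D^2\nu^2$. ∎

**Lemma 4 (Growth).** Let $\mathcal Q=\sum_{t=1}^nQ_t$ and

$$
W(k)=\frac1{\bar ak}+\frac{\mathcal D}{k^2}+\frac{\mathcal M\sqrt{\mathcal Q}}{k^{7/2}}.
$$

Then $1/A_n\le CW(n)$.

*Proof.* Put $c_0=1/(100\kappa^2)$. We show by induction that $A_k\ge c_0/W(k)$ for each power of two $k\le n$. For $k=1$, (8) gives $1/a_1\le2\kappa^2W(1)$.

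Let $k\ge2$. Among the steps in $(k/2,k]$, at most $k/8$ are idle and at most $k/8$ have $Q_t>8\mathcal Q/k$. At least $k/4$ steps remain. Each of them satisfies $\max\{1/\bar a,2\Lambda_t\}\le25\kappa^2kW(k)$, and so

$$
a_t\ge\min\Big\{\frac{64A_{k/2}}k,\ \frac1{25\kappa^2kW(k)}\Big\}.
$$

Thus $A_k\ge\min\{16A_{k/2},c_0/W(k)\}$. Since $W(k/2)\le16W(k)$, the induction closes. The largest power of two not exceeding $n$ gives $A_n\ge c_0/(16W(n))$. ∎

*Proof of Proposition 1.* Lemmas 1 and 3 give $A_n(F(\bar z)-F(u))+\frac38\mathcal Q\le\mathcal E$. Both terms on the left are nonnegative, so Lemma 4 yields (10).

Suppose $\nu\le D$, and put $s^2=\mathbb E\mathcal E=6\rho^2+4\nu^2\le10D^2$. Then $\mathbb E\mathcal E^2\le s^4+21D^2\nu^2\le16D^2s^2$. Cauchy–Schwarz gives $\mathbb E\mathcal E^{3/2}\le4Ds^2$, and (11) follows. ∎

### B.2 Convex Optimization

*Proof of the upper bound in Theorem 2.* Let $X$ be the ball of radius $R$ about $z_0=w_0$. Take

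$$
n=\lfloor T/4\rfloor-\tau\ge T/8,\qquad \frac1{\bar a}=\frac{\sigma\sqrt n}R+\frac{\mathcal D}n+\frac{\mathcal MR}{n^{5/2}}.
$$

Then $\rho,\nu\le R$, and (11) with $D=2R$ is the claim. In the degenerate case $\sigma=\mathcal D=\mathcal M=0$, one reply from each device determines $\nabla F$ everywhere, and the server returns a minimizer. ∎

### B.3 Strongly Convex Optimization

*Proof of Theorem 1(a).* Fix an integer $K\ge1$ and an absolute constant $\lambda\ge2$, both chosen below. Put

$$
r_k=2^{-k}R,\qquad T_M=(\mathcal MR/\mu)^{2/7},\qquad T_\sigma=\frac{\sigma^2}{\mu^2r_K^2},
$$

$$
P_k=\lambda\Big(T_\delta+2^{-k/7}T_M+\frac\tau{k+1}+2^{-(K-k)/2}T_\sigma\Big).
$$

With $\pi_k=2^{-3(K-k)/2}$, these choices give

$$
\frac{\mathcal D}{P_k^2}\le\frac\mu{\lambda^2},\qquad \frac{\mathcal M}{P_k^{7/2}}\le\frac{\mu2^{k/2}}{\lambda^{7/2}R},\qquad \frac{\lambda\sigma^2}{\mu^2P_k}\le\pi_kr_k^2. \tag{15}
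$$

**The schedule.** Define real times $t_0=3\tau$ and $t_{k+1}=t_k+30P_k$. Starting from $x_0=w_0$, phase $k=0,\dots,K-1$ computes $x_{k+1}$ by time $t_{k+1}$. In each even round $s$, the server sends all devices the point $x_j$, where $j$ is the largest index with $t_j\le s$, or $j=0$ if there is none.

In phase $k$, let $n_k=\lceil P_k\rceil$, and let $X_k$ be the ball of radius $r_k$ about $x_k$. Call device $i$ *slow* if $\tau_i>P_k$, and *fast* otherwise.

For a slow device, take the last $n_k$ replies to even-round requests received by time $t_k$. Since $n_k\le\tau_i$, these requests were sent after time $t_k-3\tau_i\ge0$. Each reply gives an affine map $x\mapsto g+H_i(y)(x-y)$. Their average is the gradient of a convex quadratic $\tilde f_i$. Set

$$
\tilde F=\sum_{\rm fast}f_i+\sum_{\rm slow}\tilde f_i.
$$

If no device is fast, let $x_{k+1}$ minimize $\tilde F$ on $X_k$. Otherwise $P_k\ge1$, and $x_{k+1}$ is the output of Algorithm 1 for $\tilde F$ on $X_k$, run in the odd rounds with

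$$
z_0=x_k,\qquad n=n_k,\qquad \bar a=\frac{\sqrt\lambda}{\mu n_k}.
$$

The server simulates the quadratic part as a device with delay one and no noise or Taylor error. The run takes time at most $2+8(n_k+P_k)\le30P_k$.

**Good phases.** Let $\zeta_k$ be the total sampling noise in $\nabla\sum_{\rm slow}\tilde f_i$. It comes from a deterministic set of requests, whose noises are martingale differences in the order of sending. Hence $\mathbb E\|\zeta_k\|^2\le\sigma^2/n_k$.

Apply Proposition 1 conditionally on the information at time $t_k$, with $D=2r_k$, and set $Z=0$ if Algorithm 1 is not run. By (15), $\nu^2\le\pi_kr_k^2$. Call the phase *good* if $Z\le r_k^2$ and $\|\zeta_k\|\le\mu r_k/\sqrt\lambda$. By Chebyshev's inequality, it fails to be good with probability at most $85\pi_k$.

We claim that $\|x_k-w^\star\|\le r_k$ if phases $0,\dots,k-1$ are good. Suppose the bound holds through index $k$ and phase $k$ is good. Then $w^\star\in X_k$ and $\mathcal E\le11r_k^2$. By (10) and (15),

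$$
\tilde F(x_{k+1})-\tilde F(w^\star)\le C\mu r_k^2/\sqrt\lambda. \tag{16}
$$

Consider a reply used in $\tilde f_i$, requested at $x_j$. Then $t_k-t_{j+1}<3\tau_i$. For $k\ge1$, every earlier phase lasts at least $30\lambda\max\{T_\delta,\tau/k\}$. Hence

$$
k-j\le1+k/4,\qquad k-j\le1+\tau_i/T_\delta.
$$

Both bounds are trivial for $k=0$. If $T_\delta=0$, omit the second bound and all terms containing $\delta_i$.

For $x\in X_k$ we have $\|x-x_j\|\le2r_k+r_j\le3r_j$. The Taylor error of this reply at $x$ is thus at most

$$
3\delta_ir_j+\tfrac92M_ir_j^2\le6\delta_i2^{\tau_i/T_\delta}r_k+18M_i2^{k/2}r_k^2.
$$

For $s\ge\lambda\ge2$ we have $e^s-1\ge\max\{2^s,s^2\}$, so $2^s\le\lambda^{-2}(e^s-1)^2$. Slow devices have $\tau_i/T_\delta\ge\lambda$, and Definition 1 gives $\sum_{\rm slow}\delta_i2^{\tau_i/T_\delta}\le\mu/\lambda^2$. Also $\sum_{\rm slow}M_i\le\mathcal M/P_k^{7/2}$. By (15), everywhere on $X_k$,

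$$
\|\nabla\tilde F-\nabla F\|\le\big(6\lambda^{-2}+18\lambda^{-7/2}+\lambda^{-1/2}\big)\mu r_k.
$$

Integrate this along the segment from $w^\star$ to $x_{k+1}$, which has length at most $2r_k$. Together with (16) and Assumption 4, this gives

$$
\frac\mu2\|x_{k+1}-w^\star\|^2\le F(x_{k+1})-F(w^\star)\le\frac{C\mu r_k^2}{\sqrt\lambda}.
$$

Here $C$ does not depend on $\lambda$, so a large absolute $\lambda$ proves the claim.

**From probability to expectation.** We always have $\|x_K-x_k\|\le2r_k$. Therefore $\|x_K-w^\star\|\le3R$, and

$$
\Pr(\|x_K-w^\star\|>3r_k)\le85\sum_{j<k}\pi_j\le C\pi_k.
$$

Run the whole schedule three times independently, and let $\tilde x$ be a member of a closest pair of outputs. If two outputs lie within distance $s$ of $w^\star$, then $\tilde x$ lies within $3s$. So $\Pr(\|\tilde x-w^\star\|>9r_k)\le C8^{-(K-k)}$, and

$$
\mathbb E\|\tilde x-w^\star\|^2\le81r_K^2+C\sum_{k=1}^Kr_{k-1}^28^{-(K-k)}\le Cr_K^2.
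$$

Finally, run Algorithm 1 from $\tilde x$ on the ball of radius $2R$ about $w_0$, with $n=\lceil1+T_\delta+T_M+T_\sigma\rceil$ and $\bar a=1/(\mu n)$. Then $\nu\le r_K$, and (11) bounds the expected error by $C\mu r_K^2$.

Take the least $K\ge1$ for which this is at most $\epsilon$. Then $K=O(\log(\mu R^2/\epsilon))$ and $T_\sigma=O(\sigma^2/(\mu\epsilon))$. The total number of rounds is at most

$$
C\Big(\tau+n+\sum_{k<K}P_k\Big)\le C\big(KT_\delta+T_M+\tau\log(K+1)+T_\sigma\big)\le CT_\epsilon.\qquad∎
$$

### B.4 Lower Bounds

The auxiliary notation in this subsection is independent of the preceding ones. We take $w_0=0$.

Let $k_i$ be the largest power of two not exceeding $\tau_i$, and let $J$ be a multiple of every $k_i$. Fix $x^\circ\in\mathbb R^J$ with positive entries and $\|x^\circ\|\le R/2$, and fix numbers $\mu_i\ge0$, not all zero.

For device $i$, cut $\{1,\dots,J\}$ into consecutive blocks of length $k_i$. Suppressing the index $i$, write $x^\circ=\sum_b\rho_be_b$, where $\rho_b>0$ and $e_b$ is a unit vector supported on block $b$. Put

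$$
\gamma_b=\rho_b-\rho_{b+1},\qquad \Phi_b=\mu_i\sum_{b'>b}\rho_{b'}.
$$

**Lemma 5 (Chains around one minimizer).** There is an absolute constant $c_1\in(0,1]$ with the following property. Suppose each device with $\mu_i>0$ has $\gamma_b>0$ for $1\le b<J/k_i$, and satisfies one of these conditions:

- (a) $\Phi_b\le c_1\delta_i\gamma_b$ for all such $b$.
- (b) $\Phi_b\le c_1M_i\gamma_b^2$ for all such $b$.

Put $\hat\mu=\frac12\sum_i\mu_i$ and $\Xi^2=\sum_{s>2T}(x^\circ_s)^2$. Then every $T$-round algorithm has expected error at least $\hat\mu\Xi^2/16$ on some noiseless instance that satisfies Assumptions 1–3 and has $\hat\mu$-strongly convex $F$.

*Proof.* We may assume $\Xi>0$. Fix a $C^\infty$ convex function $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[1/2,\infty)$. Let $U\in\mathbb R^{d\times J}$ have orthonormal columns $u_1,\dots,u_J$. Put $\alpha_b=U(e_b-e_{b+1})$ and $\Omega(w)=\sqrt{1+\|w\|^2}$.

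If $\mu_i=0$, take $f_i=0$ and $H_i=0$. Otherwise, for a small $\eta>0$, take

$$
f_i(w)=\frac{\mu_i}2\|w\|^2-\Phi_0\langle Ue_1,w\rangle+\sum_{1\le b<J/k_i}\Phi_b\gamma_b\,\psi\Big(\frac{\langle\alpha_b,w\rangle-\eta\Omega(w)}{\gamma_b}\Big).
$$

*Regularity.* The derivatives of orders one to three of $\psi$ and $\Omega$ are bounded independently of $d$. Thus, uniformly in $w$, $U$ and $d$,

$$
\nabla^2f_i=\mu_iI+\sum_b\frac{\Phi_b}{\gamma_b}\psi''(\cdot)\,\alpha_b^{\otimes2}+O(\eta),\qquad \nabla^3f_i=\sum_b\frac{\Phi_b}{\gamma_b^2}\psi'''(\cdot)\,\alpha_b^{\otimes3}+O(\eta).
$$

The $O(\eta)$ terms vanish if the sum over $b$ is empty. We have $\|\alpha_b\|=\sqrt2$ and $\|\sum_b\alpha_b\alpha_b^\top\|\le4$. Choose $c_1\le1$ with $12c_1\max\{\|\psi''\|_\infty,\|\psi'''\|_\infty\}\le1$.

For small $\eta$, each $f_i$ is then $\mu_i/2$-strongly convex. In case (a), $\|\nabla^2f_i-\mu_iI\|\le\delta_i$, and we take $H_i=\mu_iI$. In case (b), $\|\nabla^3f_i\|\le M_i$, and we take $H_i=\nabla^2f_i$. So Assumption 3 holds.

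*The minimizer.* At $\eta=0$ and $w=Ux^\circ$, every argument of $\psi$ equals one. The coefficient of $Ue_b$ in $\nabla f_i$ is then $\mu_i\rho_b-\Phi_{b-1}+\Phi_b=0$. Hence $\nabla F(Ux^\circ)=O(\eta)$. Strong convexity gives $\|w^\star-Ux^\circ\|=O(\eta)$, so $\|w^\star\|\le R$ for small $\eta$.

*Information.* Call a point $y$ *$k$-blind* if

$$
\sum_{s>k}\langle u_s,y\rangle^2\le\eta^2\Omega(y)^2/4.
$$

At such a point, every term whose block $b$ lies entirely beyond coordinate $k$ has a negative argument, so it vanishes near $y$. The remaining terms of $f_i$ involve only columns $u_s$ with $s\le k+2\tau_i$.

Fix the algorithm's random seed and draw $U$ uniformly. Consider an auxiliary execution in which a request sent at time $t$ is answered after deleting the terms whose block lies entirely beyond $2t$. By induction, every point sent or output at time $t$ in this execution depends only on the columns with $s\le2t$.

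Given those columns, each later column satisfies $\mathbb E\langle u_s,y\rangle^2\le\|y\|^2/(d-J)$ for such a point $y$. There are at most $NT+1$ points. By Markov's inequality, for large $d$ there is an event of probability at least $1/2$ on which every point chosen at time $t$ is $2t$-blind. On this event, induction shows that the auxiliary and true executions coincide.

On the same event, projecting the output $y$ onto the columns beyond $2T$ gives

$$
\|y-w^\star\|\ge\Xi-O(\eta)-\frac\eta2\big(1+R+\|y-w^\star\|\big).
$$

So $\|y-w^\star\|\ge\Xi/2$ if $\eta$, which is chosen before $d$, is small enough. The error averaged over $U$ and the seed is at least $\frac12\cdot\frac{\hat\mu}2\cdot\frac{\Xi^2}4$. Some fixed $U$ attains this bound. ∎

*Proof of Theorem 1(b) and of the lower bound in Theorem 2.* It suffices to obtain each nonzero term separately, since their maximum is comparable to their sum.

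In (i) and (ii) we take $x^\circ_s\propto e^{-\theta s}$ with $\|x^\circ\|=R/2$. With $q=e^{-\theta k_i}$, this gives

$$
\gamma_b=(1-q)\rho_b,\qquad \Phi_b\le\mu_i\rho_b\,\frac q{1-q}.
$$

**(i) Inexact curvature.** Condition (a) holds with

$$
\mu_i=c_1\delta_i\frac{(1-q)^2}q\ge c_1\delta_i\big(e^{\theta\tau_i/4}-1\big)^2.
$$

For large $J$, we have $\Xi^2\ge R^2e^{-4\theta T}/8$. The choice $\theta=1/T$ gives error at least $c\mathcal DR^2/T^2$.

For Theorem 1, take $\theta=4\sqrt{2/c_1}/T_\delta$. Since $e^{ax}-1\ge a(e^x-1)$ for $a\ge1$ and $x\ge0$, we get $\hat\mu\ge\mu$. Thus $\epsilon\ge\mu R^2e^{-4\theta T}/128$, which forces $T\ge cT_\delta\log(\mu R^2/\epsilon)$.

**(ii) Varying curvature.** Let $T\ge\tau$. Take $J$ to be the power of two in $[4T,8T)$, and $\theta=1/J$. The entries of $x^\circ$ differ by at most a factor $e$. Hence

$$
\rho_b\ge cR\sqrt{k_i/J},\qquad 1-q\ge\frac{k_i}{2J},\qquad \Xi^2\ge cR^2.
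$$

It follows that

$$
\frac{\Phi_b}{\gamma_b^2}\le\frac{\mu_i}{(1-q)^3\rho_b}\le\frac{C\mu_i}R\Big(\frac J{k_i}\Big)^{7/2}.
$$

So condition (b) holds with $\mu_i=cM_iR(\tau_i/T)^{7/2}$, and the error is at least $c\mathcal MR^3/T^{7/2}$.

If $T$ is below a small constant times $(\mathcal MR/\mu)^{2/7}$, this instance has $\hat\mu\ge\mu$. Its error is then at least a constant times $\mu R^2$, which exceeds $\epsilon$.

**(iii) The first reply.** Let $T<\tau$ and $d=1$. Give a slowest device one of the functions $\frac\mu2(w\pm R)^2$, with $H_i=\mu$, and give all other devices zero. The output does not depend on the sign, so its expected error is at least $\mu R^2/2$ for one sign. Hence $T\ge\tau$ is necessary. Without Assumption 4, $\mu$ may be arbitrarily large here. Together with Theorem 2, this proves Corollary 2.

**(iv) The doubly logarithmic term.** Let $\tau_j=\tau$ and $M_jR\ge\mu$. Take $\mu_j=2\mu$ and all other $\mu_i=0$. With $c_2=c_1/16$ and $J$ large, choose $x^\circ$ so that its block norms for device $j$ are

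$$
\rho_1=R/4,\qquad \rho_{b+1}=c_2\rho_b^2/R.
$$

Then $\|x^\circ\|\le R/2$, $\gamma_b\ge\rho_b/2$ and $\Phi_b\le4\mu\rho_{b+1}\le c_1M_j\gamma_b^2$. So condition (b) holds with $\hat\mu=\mu$.

We have $\rho_b\ge R(c_2/4)^{2^{b-1}}$. Block $b=\lceil2T/k_j\rceil+1\le4T/\tau+2$ lies beyond $2T$. Therefore

$$
\epsilon\ge\frac{\mu R^2}{16}(c_2/4)^{2^{4T/\tau+2}}.
$$

Since $T\ge\tau$ by (iii), this gives $T\ge c\tau\log\log(\mu R^2/\epsilon)$.

**(v) Noise.** Let $d=1$, $v=\sigma/(2\sqrt T)$ and $\mu'=\max\{\mu,v/R\}$, with $\mu=0$ for Theorem 2. Consider the two instances

$$
f_i(w)=\frac{\mu'}{2N}w^2\pm\frac{v\sigma_i^2}{\sigma^2}w,
$$

with one sign common to all devices, exact Hessians, and Gaussian gradient noise of variance $\sigma_i^2$. Their minimizers $\mp v/\mu'$ lie in $[-R,R]$.

By the chain rule, the Kullback–Leibler divergence between the two transcripts is at most $2Tv^2/\sigma^2=1/2$. By Pinsker's inequality, on one of the instances the output fails to have the sign of the minimizer with probability at least $1/4$. The expected error there is at least $v^2/(8\mu')$.

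For $\mu=0$, this equals $\sigma R/(16\sqrt T)$. For $\mu>0$, either $v>\mu R$ and the error exceeds $\mu R^2/8>\epsilon$, or $\mu'=\mu$ and accuracy $\epsilon$ requires $T\ge\sigma^2/(32\mu\epsilon)$. ∎
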